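# Capacitated Network Design – The Two-Modularity Flow-cut-set Polyhedron and the Complexity of Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cut-set and flow-cut-set facets of Bienstock and Günlük come from a relaxation of the capacity expansion problem that keeps, for one cut, the capacity variables and the outgoing flow of one set of commodities. We describe the convex hull of this relaxation completely, in the original variables, for two modularities 1 and λ (an integer) and arbitrary existing capacities. The description requires new facets, which divide the cut into three classes of edges.

We then allow any number of divisible modularities and a given partition of the nodes into a fixed number of connected classes. All valid inequalities on the resulting multicut can be separated in polynomial time, provided that the commodities are aggregated into a fixed number of groups or the multicut has a fixed number of edges. Without this proviso, separating the flow-cut-set inequalities of a given cut is strongly NP-complete. This answers a question stated by Atamtürk and Günlük.

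## 1 Introduction and Formulation.

In the capacity expansion problem (CEP), capacity is bought in batches on the edges of a network so that given traffic demands can be routed. Bienstock and Günlük [5] found facets of this problem associated with cuts and with three-partitions of the nodes. This paper asks which other inequalities such structures support, and when all of them can be separated.

Let $G=(V,E)$ be a connected graph with existing capacities $C_e\ge0$ and demands $t_{uv}\ge0$, all rational. Each edge gives two opposite arcs. There is one commodity for each node in the set $K$ of nodes with positive supply. The modularities, or batch sizes, are integers $1=\lambda_1<\dots<\lambda_m$, each dividing the next. Let $\mathcal P$ be the convex hull of the nonnegative solutions, with all $x^j_e$ integral, of

$$\sum_{a\text{ entering }v}f^k_a-\sum_{a\text{ leaving }v}f^k_a=t_{kv}\qquad k\in K,\ v\in V\setminus\{k\},\tag{1}$$

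$$\sum_{k\in K}f^k_a\le C_e+\sum_{j=1}^m\lambda_jx^j_e\qquad e\in E,\ a\text{ an arc of }e.\tag{2}$$

The model of [5] has $m=2$. In that case we write $\lambda,x_e,y_e$ for $\lambda_2,x_e^1,x_e^2$, and speak of unit-batches and λ-batches. By Meyer's theorem [17], the convex hull of a nonempty rational mixed-integer set is a rational polyhedron, with the same recession cone as its linear relaxation.

Flow-cut-set inequalities were studied further by Chopra, Gilboa and Sastry [8] and by Atamtürk [3]. Atamtürk proved that they describe the directed cut-set polyhedron with one commodity and *one* modularity. He also extended the inequalities, but not the complete description, to several modularities. Raack, Koster, Orlowski and Wessäly [20] treated the directed, bidirected and undirected models together. They showed that further inequalities are needed in the last two models when flows in both directions are kept.

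For several modularities, complete descriptions are known for sets of knapsack type. Pochet and Wolsey [19] described the integer knapsack cover with divisible coefficients, and obtained partial results when each flow has its own batches. Wolsey and Yaman [21] added bounded continuous variables, extending the single-arc result of Magnanti, Mirchandani and Vachani [16]. Chen and Dai [7] gave combinatorial separation algorithms for their inequalities. In the sets of [21], the bounds on the individual continuous variables cannot be raised by buying batches.

For partitions into three or more classes, the known results concern the capacity variables. With one modularity, the three-node polyhedron is described in [5] and [16], and Agarwal [1], [2] studied larger partitions. With two modularities, Hamid and Agarwal [13] compute three-partition facets from the extreme points of the three-node problem.

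We prove three results.

* For $m=2$ and arbitrary existing capacities, Theorem 3.1 gives the convex hull of the relaxation behind the cut-set and flow-cut-set facets of [5] (Theorems 2.2, 2.4, 3.3, 3.5 and 3.6 there). Those facets do not suffice. The missing ones are introduced in Section 2.
* For arbitrary $m$, Theorem 4.5 separates *all* valid inequalities on a given multicut with a fixed number of connected classes, including inequalities with flows in both directions. Either the number of commodity groups or the number of multicut edges must be fixed.
* Atamtürk and Günlük [4, Section 4.1] state as open the complexity of separating flow-cut-set inequalities for a fixed cut, when commodities and edges are chosen together. Theorem 5.1 shows that the problem is strongly NP-complete.

The first result does not contain those of [3] and [21], which allow incoming arcs and more modularities, respectively. To our knowledge it is the first complete description in which every edge of the cut has its own flow, its own existing capacity and batches of two sizes.

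We write $v(A)=\sum_{i\in A}v_i$, $\alpha^+=\max\{0,\alpha\}$ and $t(A,B)=\sum_{u\in A}\sum_{v\in B}t_{uv}$. The set of edges with exactly one end in $S$ is $\delta(S)$. Following [5], a nonempty proper subset $S$ of $V$ is *strong* if $S$ and $V\setminus S$ both induce connected graphs. For $\alpha,\beta>0$ we put $r(\alpha,\beta)=\alpha-\beta(\lceil\alpha/\beta\rceil-1)$, which lies in $(0,\beta]$.

## 2 Flow-cut-set Facets.

In this section and the next, $m=2$. Fix a cut $F=\delta(S)$ and a nonempty set $Q\subseteq K\cap S$ of commodities, each with positive demand outside $S$. Let $d=t(Q,V\setminus S)$. For $e\in F$, call the arc of $e$ that leaves $S$ *forward* and the other arc *backward*. Let $f_e$ be the total flow of $Q$ on the forward arc.

**Definition 2.1** *The* **flow-cut-set relaxation** *$W$ is the set of $(x,y,f)\in\mathbb Z^F\times\mathbb Z^F\times\mathbb R^F$ with*

$$f(F)\ge d,\qquad f_e\le C_e+x_e+\lambda y_e\quad(e\in F),\qquad x,y,f\ge0.\tag{3}$$

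The polyhedron $\operatorname{conv}W$ is full-dimensional, and every inequality valid for it is valid for $\mathcal P$.

Suppose that $S$ is strong, that $Q$ contains all commodities of $S$ with demand outside $S$, and that $d\ge t(V\setminus S,S)$. Then $\operatorname{conv}W$ is exactly the projection of $\mathcal P$. Indeed, at a point of $W$ the backward arcs have total capacity at least $f(F)$. This is enough for the surplus $f(F)-d$ and the incoming traffic, and the remaining routing can be done inside the two sides.

Let $(E_1,E_2,E_3)$ be a partition of $F$, possibly with empty parts, such that $T=d-C(E_2)>0$. Define

$$N=\lceil T\rceil,\quad M=\lceil T/\lambda\rceil,\quad r=r(T,1),\quad \bar r=r(T,\lambda),\quad\rho=\lceil\bar r\rceil,\quad c=C(E_3).$$

Thus $T=N-1+r=\lambda(M-1)+\bar r$ and $N=\lambda(M-1)+\rho$. The first of our three families is from [5]:

$$f(F\setminus E_2)+x(E_2)+\bar r\,y(E_2)\ge\bar rM.\tag{4}$$

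The other two are defined when $c<r$. With

$$L=\frac{1-c}{r-c}\,f(E_1)+f(E_3)+(1-r)\big(x(E_3)+y(E_3)\big),$$

they are

$$L+x(E_2)+\lambda\,y(E_2)\ge N,\tag{5}$$

$$L+x(E_2)+\rho\,y(E_2)\ge\rho M.\tag{6}$$

The cut-set and flow-cut-set inequalities of [5] all occur among (4)–(6) with $E_3=\emptyset$. There, each edge contributes either its flow or its batches. An edge of $E_3$ contributes both. Mixed terms of this kind also arise in the lifting of flow cover inequalities [12].

**Lemma 2.2** *Inequalities (4)–(6) are valid for $W$.*

*Proof.* Take a point of $W$ and let $s=N-x(E_2)-\lambda y(E_2)$. Inequality (5) says that $L\ge s$, which is clear if $s\le0$. Suppose $s\ge1$. By (3),

$$f(E_1)+f(E_3)\ge s-1+r.$$

Note that $(1-c)/(r-c)\ge1$. If $E_3$ has a batch, then $L\ge(s-1+r)+(1-r)=s$. Otherwise $f(E_3)\le c$, so

$$L\ge c+\frac{1-c}{r-c}\,(s-1+r-c)\ge s.$$

The other two families follow by mixed-integer rounding. Suppose $w\ge0$, $0<\theta\le\lambda$ and $w+\lambda y(E_2)\ge\lambda(M-1)+\theta$. Then $w\ge\theta(M-y(E_2))$. This is trivial when $y(E_2)\ge M$, and otherwise it follows from $w\ge\lambda(M-1-y(E_2))+\theta$. Taking $w=f(F\setminus E_2)+x(E_2)$ and $\theta=\bar r$ gives (4). Taking $w=L+x(E_2)$ and $\theta=\rho$, and using (5), gives (6). ∎

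**Theorem 2.3** *Let $E_2,E_3\ne\emptyset$ and $c<r<1$. Consider (5) when $N\ge\lambda$, or (6) when $\rho\ge2$.*

*(i) The inequality defines a facet of $\operatorname{conv}W$.*

*(ii) It defines a facet of $\mathcal P$ provided $S$ is strong, $E_1\neq\emptyset$ and $C_e>0$ for all $e\in E_3$.*

*Proof.* (i) Let $\alpha x+\beta y+\gamma f=\pi$ hold at all points of $W$ where the inequality is tight. A *base point* has batches and flow only on $E_2$, and saturates $E_2$. It has $(x(E_2),y(E_2))=(N,0)$ in the case of (5), and $(\rho,M-1)$ in the case of (6). The batches may be placed on any edges of $E_2$. A base point is tight, has at least two unit-batches, and has surplus flow $1-r>0$.

Lowering the flow on an edge that holds a batch shows that $\gamma_e=0$ on $E_2$. Moving a unit-batch shows that $\alpha_e$ has a common value $\theta$ on $E_2$. Replacing $\lambda$ (respectively $\rho$) unit-batches by a λ-batch shows that $\beta_e=\lambda\theta$ (respectively $\rho\theta$) on $E_2$. Batches can be added freely on $E_1$, so $\alpha_e=\beta_e=0$ there.

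The following changes to a base point, with $E_2$ kept saturated, also give tight points.

(a) Remove one unit-batch, and send $r$ over a batch of either size on $e\in E_3$. This gives $\alpha_e+r\gamma_e=\beta_e+r\gamma_e=\theta$.

(b) Remove two unit-batches, and send $1+r$ over a λ-batch on $e\in E_3$. This gives $\beta_e+(1+r)\gamma_e=2\theta$. Hence $\gamma_e=\theta$ and $\alpha_e=\beta_e=(1-r)\theta$ on $E_3$.

(c) Remove one unit-batch, fill the existing capacity of $E_3$, and send $r-c$ over a batch on $e\in E_1$. This gives $(r-c)\gamma_e=(1-c)\theta$.

The equation is therefore $\theta$ times the inequality.

(ii) Fix $e_1\in E_1$. Every tight point of $W$ extends to a tight solution of CEP once ample capacity is installed outside $E_2\cup E_3$. To extend it, share each $f_e$ among the commodities of $Q$ in proportion to their demands across the cut. Send the surplus, and all other traffic that crosses the cut, through $e_1$.

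Consider an equation that holds on the face. Its batch coefficients vanish outside $E_2\cup E_3$. Take arbitrarily oriented spanning trees of the two sides, together with the backward arc of $e_1$. After subtracting a combination of the equations (1), we may assume that all flow coefficients vanish on these arcs.

Let $e\in E_2$. Extend a base point in which $e$ holds a batch and the flow on $e$ has been slightly lowered. Both arcs of $e$, and both arcs of every edge outside $E_2$, then have spare capacity. We stay on the face if we add a small circulation of one commodity on these arcs, unless the commodity is in $Q$ and uses a forward arc of $E_1\cup E_3$. Such circulations show, in turn, that the flow coefficients vanish

* on all arcs inside the two sides;
* on the forward arc of $e$, by returning through $e_1$;
* on the backward arcs of $e$ and of $E_1\cup E_3$, by leaving through $e$;
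* for commodities outside $Q$, on the forward arcs of $E_1\cup E_3$.

At the points (a) and (c), every commodity of $Q$ has positive flow both on the chosen edge of $E_1\cup E_3$ and on some edge of $E_2$. Two commodities can exchange small amounts between these edges, so their coefficients on the chosen forward arc are equal. The equation now involves only the variables of $W$, and (i) applies. The face is proper because a batch can always be added on $E_2$. ∎

**Example 2.4** *As in Example 3.4 of [5], let $\lambda=4$ and $d=6.8$. Let $E_i=\{i\}$ for $i=1,2,3$, with $C_1=C_2=0$ and $C_3=0.6$. Theorem 2.3 gives the facets*

$$2f_1+f_3+0.2(x_3+y_3)+x_2+4y_2\ge7,$$

$$2f_1+f_3+0.2(x_3+y_3)+x_2+3y_2\ge6.$$

*Each has two different positive flow coefficients. Neither is therefore implied by (3) and the inequalities with $E_3=\emptyset$.*

## 3 The Flow-cut-set Polyhedron.

We now show that nothing else is needed. The proof follows the method of Lovász [15]: for a given objective, we find one inequality in the list that is tight at every optimal solution.

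It helps to regard the flow on an edge as divided among its existing capacity and its individual batches, as suggested in [5, Section 6]. The amount assigned to a batch is its *load*. A batch is *full* if its load equals its size, and *empty* if its load is zero. Any such division may be used. Moving a batch with its load to another edge preserves membership in $W$.

**Theorem 3.1** *For every integer $\lambda\ge2$ and all rational $d>0$ and $C\ge0$, the polyhedron $\operatorname{conv}W$ is described by (3) and (4)–(6). Here $(E_1,E_2,E_3)$ ranges over the partitions of $F$ with $T>0$, and with $c<r$ in the case of (5) and (6).*

*Proof.* Let $\alpha x+\beta y+\gamma f\ge\pi$ define a facet that is not defined by a constraint in (3). Call its left-hand side the *cost*, and call a point of $W$ *optimal* if its cost is $\pi$. Each constraint in (3) is strict at some optimal point. Since $\operatorname{conv}W$ is full-dimensional, it suffices to find one of (4)–(6) that is tight at all optimal points.

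*Step 1: the coefficients.* We have $\alpha,\beta\ge0$ because batches can be added. We have $\gamma_e\ge0$ because some optimal point leaves $e$ unsaturated. Also $\pi>0$, since otherwise a variable with a positive coefficient would vanish at all optimal points.

Set $E_2=\{e\in F:\gamma_e=0\}$, and let $p^0$ be an optimal point with $f(F)>d$. This point has no flow outside $E_2$, since such flow could be reduced. Hence $E_2\ne\emptyset$. Moreover $T=d-C(E_2)>0$, since otherwise some point would have cost zero. We use $N,M,r,\bar r,\rho$ as in Section 2.

For each edge and each batch size, some optimal point has such a batch on that edge. A unit-batch can be replaced by a λ-batch, and a λ-batch by λ unit-batches, so

$$\alpha_e\le\beta_e\le\lambda\alpha_e\qquad(e\in F).$$

Moving a batch from $e'\in E_2$ to any $e\in F$ gives $\alpha_{e'}\le\alpha_e+\gamma_e$ and $\beta_{e'}\le\beta_e+\lambda\gamma_e$. Thus $\alpha$ and $\beta$ are constant on $E_2$, and they are positive there because $\pi>0$. After scaling,

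$$\alpha_e=1,\ \ \beta_e=b\ \ (e\in E_2),\qquad1\le b\le\lambda,\qquad\alpha_e+\gamma_e\ge1\ \ (e\in F).\tag{7}$$

Write $z=x(E_2)+\lambda y(E_2)$. The point $p^0$ has $z>T$, and any batches on $E_2$ with $z\ge T$ can carry the demand at no further cost. So $\pi$ is the least cost of batches on $E_2$ with $z\ge N$. As $b\le\lambda$, this is

$$\pi=b(M-1)+\min\{b,\rho\}.\tag{8}$$

Flow is free on $E_2$ and has positive cost elsewhere. Every optimal point therefore satisfies

$$f(F\setminus E_2)=(T-z)^+.\tag{9}$$

Suppose an optimal point has $z>N$. Then $x(E_2)=0$, since otherwise a unit-batch could be dropped. Hence $y(E_2)\ge M$, and (8) forces $y(E_2)=M$ and $b\le\rho$. From $\lambda M>N$ we get $\rho<\lambda$. Thus

$$z>N\text{ at some optimal point}\quad\Longrightarrow\quad b\le\rho<\lambda.\tag{10}$$

If $r=1$, then $T=N$, and (10) applied to $p^0$ gives $b\le\rho=\bar r<\lambda$. If $r<1$, then $\bar r$ is not an integer. In both cases $\bar r<\lambda$.

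*Step 2: if $b\le\rho$ and $b<\lambda$, then every optimal point satisfies*

$$y(E_2)=M,\ x(E_2)=0\qquad\text{or}\qquad y(E_2)=M-1,\ x(E_2)\le b.\tag{11}$$

Here $\pi=bM$, so it is enough to exclude an optimal point with $y(E_2)\le M-2$. Suppose there is one. As long as two batches outside $E_2$ are neither full nor empty, shift load to the one with the smaller flow cost (ties broken arbitrarily) until it is full or the other is empty. Then move every full unit-batch to $E_2$. By (7) the cost does not increase, so the point remains optimal, and $y(E_2)$ is unchanged.

Now $x(E_2)\le b$. Otherwise $\lfloor b\rfloor+1\le\lambda$ unit-batches on $E_2$ could be replaced by one cheaper λ-batch. Hence the flow outside $E_2$ is at least $\lambda+\bar r-b>\bar r$. It is carried by existing capacity, by full λ-batches, and by at most one other batch.

Select a portion of this flow as follows. If there is a full λ-batch outside $E_2$, take that batch with its load. Otherwise take the one loaded batch outside $E_2$, if it exists, and add flow carried by existing capacity until the amount reaches $\lambda$ or no flow is left. In both cases the amount selected lies in $(\bar r,\lambda]$. Let $\theta$ be the cost of the portion, including its batch.

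The portion can be replaced by one λ-batch on $E_2$, so optimality gives $\theta\le b$. On the other hand, reducing its flow to exactly $\bar r$ makes its cost strictly less than $\theta$. The reduced portion, together with $M-1$ λ-batches on a saturated $E_2$, is a point of $W$. Its cost is less than $b(M-1)+\theta\le\pi$, a contradiction.

*Step 3: if $b<\rho$ or $r=1$, then (4) is tight at all optimal points.*

In both cases Step 2 applies, and every integer not exceeding $b$ is at most $\bar r$. By (9), the first alternative in (11) has $f(F\setminus E_2)=0$, and the second has $f(F\setminus E_2)=\bar r-x(E_2)$. Each gives equality in (4).

*Step 4: if $b\ge\rho$ and $r<1$, then one of (5), (6) is tight at all optimal points.*

Now $\pi=b(M-1)+\rho$. Set

$$E_3=\{e:0<\gamma_e\le1\},\qquad E_1=\{e:\gamma_e>1\}.$$

Installing $M-1$ λ-batches and $\rho-1$ unit-batches on $E_2$ costs $\pi-1$ and leaves $r$ units to be carried. So any way of carrying $r$ units outside $E_2$ costs at least 1. It follows that $c=C(E_3)<r$, since otherwise the existing capacity of $E_3$ would carry them at cost at most $r<1$. Thus (5) and (6) are defined. It also follows that $\alpha_e+r\gamma_e\ge1$ for $e\in E_3$, and so

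$$\beta_e\ge\alpha_e>0,\qquad\alpha_e+\gamma_e>1\qquad(e\in E_3).$$

We also have $\beta_e+\lambda\gamma_e>b$ for $e\in E_3$. If $M\ge2$, then $M-2$ λ-batches and $\rho$ unit-batches on $E_2$ cost $\pi-b$ and leave $\lambda-1+r<\lambda$ units, so $\beta_e+(\lambda-1+r)\gamma_e\ge b$. If $M=1$, then $T<\lambda$ and $b\le\pi\le\beta_e+T\gamma_e$. Here $b\le\pi$ holds because some optimal point has a λ-batch on $E_2$.

Consider any optimal point. However its flow is divided, no batch on $E_3$ is empty or full, since deleting it or moving it to $E_2$ would lower the cost. Therefore $E_3$ has at most one batch: given two, we could shift load without raising the cost until one is full or empty. Also $f(E_1)<1$, since otherwise one unit of flow could be moved to a new unit-batch on $E_2$ at a saving.

Let $s=N-z$. We claim that

$$L=s^+.\tag{12}$$

If $s\le0$, then by (9) there is no flow outside $E_2$. Hence $E_3$ has no batch, and $L=0$. If $s\ge1$, then (9) gives $f(E_1)+f(E_3)=s-1+r$, and there are two cases.

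* $E_3$ has a batch. It is not full, and flow on $E_1$ is more expensive, so $f(E_1)=0$. Then $L=(s-1+r)+(1-r)=s$.
* $E_3$ has no batch. Then $1>f(E_1)\ge s-1+r-c>s-1$, so $s=1$ and $f(E_1)>0$. The cheaper edges of $E_3$ must then be saturated. Hence $f(E_3)=c$, $f(E_1)=r-c$ and $L=1$.

This proves (12). If $z\le N$ at all optimal points, then (12) says that (5) is always tight. Otherwise (10) gives $b=\rho<\lambda$, and Step 2 applies. By (12), the first alternative in (11) has $L=0$, and the second has $L=\rho-x(E_2)$. Each gives equality in (6). ∎

When the cut has no existing capacity, $T=d$ and $c=0$ for every partition. A most violated inequality in each family is then found by putting each edge in the class where it contributes least. In that case, separation over $\operatorname{conv}W$ takes $O(|F|)$ arithmetic operations.

## 4 Partition Inequalities.

We now allow any number of divisible modularities, more than two classes of nodes, and flows in both directions. In this generality we give an algorithm instead of a list of facets.

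**Definition 4.1** *Let $\Pi=\{S_1,\dots,S_p\}$ be a partition of $V$ into classes that induce connected graphs, and let $\Delta$ be the set of edges between classes. Let $\mathcal Q$ be a partition of $K$ into $q$ groups, each contained in a class. The* **partition polyhedron** *$\mathcal P(\Pi,\mathcal Q)$ is the image of $\mathcal P$ in the variables $x^j_e$ and $f^Q_a=\sum_{k\in Q}f_a^k$, where $e\in\Delta$, $1\le j\le m$, $Q\in\mathcal Q$ and $a$ is an arc of an edge in $\Delta$.*

The inequalities valid for this polyhedron are all the inequalities in these variables that are valid for $\mathcal P$. The case $p=2$, $q\le3$ covers (4)–(6) for a given strong subset and a given $Q$. The case $p=3$, $q\le3$ covers the three-partition facets of [5].

We need three lemmas. The first is the usual shrinking argument, see [1], [20].

**Lemma 4.2** *A nonnegative vector $(x^j_e,f^Q_a)$ with $x$ integral is the image of a solution of CEP if and only if it satisfies the capacity constraints on $\Delta$ and the following balance equations: for each group $Q$ and each class $S_l$ not containing $Q$, the net inflow of $f^Q$ into $S_l$ is $t(Q,S_l)$.*

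*Proof.* Necessity follows by summing (1). Conversely, shrink each class to a node, keeping parallel edges. Then $f^Q$ decomposes into cycles and paths that start at the class of $Q$. Share the paths ending at $S_l$ among the commodities of $Q$ in proportion to their demands in $S_l$. Give the cycles to any one commodity of $Q$. Each commodity is now balanced on each class as a whole. Correct its imbalance at individual nodes along a spanning tree of the class, and install enough batches on that tree. ∎

The next lemma uses divisibility. Mixed-radix expansions were applied to divisible capacities in [9] and [19], and bounded carries underlie the automata for linear equations in [6]. Throughout, $m$ is part of the input and all numbers are written in binary.

**Lemma 4.3** *Fix an integer matrix $A$. Consider the system $Az=h$ with $h$ rational. Each $z_s$ is either a nonnegative real variable, or a sum $\sum_{j\in J_s}\lambda_jx^j_s$ with $x^j_s\in\mathbb Z_+$ and a given nonempty set $J_s$. Given a linear cost in these variables that is bounded below on the solutions, one can find an optimal solution, or detect infeasibility, in polynomial time.*

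*Proof.* Let $\Lambda$ be twice the product of the denominators in $h$ and the absolute values of the nonzero subdeterminants of $A$. Once the integer variables are fixed, Cramer's rule shows that the real variables in a basic solution are multiples of $1/\Lambda$. We may thus multiply the system by $\Lambda$ and treat the real variables as numbers of batches of a new smallest modularity. So assume that $h$ is integral and that there are no real variables.

Let $\gamma^j_s$ be the cost of $x^j_s$. Allow in column $s$ every $j\ge\min J_s$, at cost

$$\lambda_j\min\{\gamma^i_s/\lambda_i:\ i\in J_s,\ i\le j\}.$$

The new problem is equivalent, because such a batch can be realized by $\lambda_j/\lambda_i$ original ones. The cost per unit of size is now nonincreasing in $j$. Put $\mu_j=\lambda_{j+1}/\lambda_j$ for $j<m$, and $\mu_m=1$. Trading $\mu_j$ batches for one of the next size does not raise the cost. Hence, if the problem is feasible, some optimal solution has $x^j_s<\mu_j$ for all $s$ and all $j<m$.

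Write $h=\sum_j\lambda_jh^j$ with $h^j$ integral and with $0\le h^j<\mu_j$ componentwise for $j<m$. For a solution as above, define the carries

$$\kappa^j=\frac1{\lambda_j}\sum_{i<j}\lambda_i(Ax^i-h^i)\quad(j\le m),\qquad\kappa^{m+1}=0.$$

They are integral, since the sum over all $i$ is zero and its terms with $i\ge j$ are divisible by $\lambda_j$. The vectors $\sum_{i<j}\lambda_ix^i$ and $\sum_{i<j}\lambda_ih^i$ have entries in $[0,\lambda_j)$. So $\|\kappa^j\|_\infty\le\sigma+1$, where $\sigma$ is the largest absolute row sum of $A$. Moreover,

$$\kappa^1=\kappa^{m+1}=0,\qquad Ax^j=h^j-\kappa^j+\mu_j\kappa^{j+1}\quad(1\le j\le m).\tag{13}$$

Conversely, multiplying the $j$th equation of (13) by $\lambda_j$ and summing gives $Az=h$.

The problem is therefore a shortest path problem in a network with $m+1$ layers, whose nodes are the possible carries. Each layer has a bounded number of nodes. The length of the arc from $\kappa^j$ to $\kappa^{j+1}$ is the least cost of an allowed vector $x^j\ge0$ that satisfies (13), with entries less than $\mu_j$ if $j<m$. The arc is absent if there is no such vector. This is an integer program with a fixed number of variables, which is solvable in polynomial time [14]. No complete path has an arc of length $-\infty$, because the cost is bounded below. ∎

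A multicut may have many edges, and there may be many groups, so Lemma 4.3 does not apply directly. We pass through the following *block problem with $D$ rows*. Each block $i$ has a nonempty set $O_i\subseteq\{0,\pm1\}^D$ of columns, and variables $v_{io}\ge0$ for $o\in O_i$. The problem is

$$\min\Big\{\sum_{i,o}\gamma_{io}v_{io}:\ \sum_{i,o}v_{io}\,o=h\Big\},$$

with a condition on the total $\sum_ov_{io}$ of each block. The total of a *fixed* block is prescribed. The total of a *modular* block must be an integer multiple of a prescribed modularity. The total of a *free* block is unrestricted.

The next proof enumerates the faces of a hyperplane arrangement in fixed dimension, a standard device (see, for example, [18]).

**Lemma 4.4** *For fixed $D$, a block problem that has an optimal solution can be solved in polynomial time.*

*Proof.* Take an optimal solution and freeze the totals of its modular blocks. What remains is a linear program, with $D$ linking rows and one row for each block that is not free. Let $v^*$ be a basic optimal solution.

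The columns in the support of $v^*$ are linearly independent, and they vanish in the rows of blocks with total zero. So the support has size at most $D$ plus the number of non-free blocks with positive total. Hence at most $D$ modular blocks have more than one positive variable.

Let $\eta\in\mathbb R^D$ be optimal dual multipliers of the linking rows. By complementary slackness, $v^*$ uses in each fixed block only columns from

$$O_i(\eta)=\operatorname{argmin}\{\gamma_{io}-\eta o:\ o\in O_i\}.$$

These sets depend only on the face that contains $\eta$ in the arrangement of the hyperplanes $\gamma_{io}-\eta o=\gamma_{io'}-\eta o'$, where $o\neq o'$ lie in $O_i$. In fixed dimension there are polynomially many faces. A rational point in each can be found by inserting the hyperplanes one at a time and solving linear programs.

For each such point $\eta$, and each set $B$ of at most $D$ modular blocks, form a restricted problem. In it, each fixed block uses only $O_i(\eta)$. In each modular block outside $B$, every individual variable must be a multiple of the block's modularity. All solutions of restricted problems are feasible for the block problem, and $v^*$ is feasible for one of them. So it suffices to solve these polynomially many problems. Each is compressed as follows.

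* In a fixed block, the cost equals $\sum_o(\eta o)v_{io}$ plus a constant. Merge all fixed blocks with the same set $O_i(\eta)$ by adding their totals. A solution for the merged block can be shared in proportion to the original totals.
* Among the free blocks, keep the cheapest variable for each column.
* Among the modular blocks outside $B$, keep the cheapest variable for each column and modularity. For each column that occurs, these variables form one sum of the type in Lemma 4.3.
* For each block in $B$, keep its real variables, and add an equation that sets their sum to a multiple of its modularity.

The resulting matrix has entries $0,\pm1$, and its dimensions are bounded in terms of $D$. Only finitely many matrices can occur, so Lemma 4.3 applies. ∎

**Theorem 4.5** *Fix a constant $D$. On instances with divisible modularities and with $pq\le D$ or $2|\Delta|\le D$, linear optimization and separation over $\mathcal P(\Pi,\mathcal Q)$ can be performed in polynomial time. The number of modularities, their sizes, the demands and the existing capacities are all part of the input.*

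*Proof.* The polyhedron is a linear image of a rational mixed-integer hull, so it is generated by points and rays of polynomial encoding length. For such polyhedra, polynomial-time optimization implies polynomial-time separation [11, Theorem 6.4.9]. Given an objective, we test for unboundedness, and find an improving ray if there is one, on the linear relaxation (1)–(2). Otherwise an optimal solution exists. We then write the system of Lemma 4.2 as a block problem with at most $D$ rows. If a column occurs more than once in a block, we keep its cheapest occurrence.

Suppose first that $pq\le D$. The rows are the balance equations. Each $e\in\Delta$ has a fixed block of total $C_e$ and, for each $j$, a modular block of total $\lambda_jx^j_e$. Each of these blocks has a column for every pair $(Q,Q')\in(\mathcal Q\cup\{\emptyset\})^2$. One unit of this column sends one unit of $Q$ on the first arc of $e$ and one unit of $Q'$ on the second, where $\emptyset$ stands for unused capacity. Its entries are $0,\pm1$. Its cost is the cost of these flows, increased in the $j$th modular block by $1/\lambda_j$ times the cost of $x^j_e$.

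Every block solution gives a vector as in Lemma 4.2 of the same cost. Conversely, take such a vector and an edge of positive total capacity. Let $\theta_Q$ and $\theta'_{Q'}$ be the fractions of this capacity used by $Q$ on the first arc and by $Q'$ on the second, with the unused fractions assigned to $\emptyset$. Dividing each block of the edge in the proportions $\theta_Q\theta'_{Q'}$ reproduces the flows.

Suppose next that $2|\Delta|\le D$. The rows are now the capacity constraints of the arcs of $\Delta$, written with slack variables. The shrunken network has a bounded number of simple directed paths and cycles. We use three kinds of blocks.

* For each group $Q$ and each class $S_l$ not containing it, there is a fixed block of total $t(Q,S_l)$. Its columns are the incidence vectors of the simple paths from the class of $Q$ to $S_l$, priced by the flow costs of $Q$.
* There are free blocks for the slack variables and for the simple directed cycles of each group.
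* For each $e\in\Delta$ and each $j$, there is a modular block of total $\lambda_jx^j_e$. Its only column has $-1$ in the two rows of $e$, and costs $1/\lambda_j$ times the cost of $x_e^j$.

By flow decomposition, this block problem is equivalent to the system of Lemma 4.2. In both cases Lemma 4.4 completes the proof. ∎

Some restrictions of this kind are necessary unless P = NP. With $q=1$ and $p$ unbounded, the optimization problem contains the Steiner tree problem. Without divisibility, a single edge gives the integer knapsack problem.

## 5 Choosing the Commodity Subset.

When a cut has many edges and many commodities, optimization over the cut-set polyhedron contains facility location, see [4]. That fact does not settle the complexity of separating a particular family of inequalities.

With one modularity and no existing capacity, the flow-cut-set inequalities of a cut $F=\delta(S)$ are

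$$f^Q(F\setminus E_2)\ \ge\ r(d_Q,1)\,\big(\lceil d_Q\rceil-x(E_2)\big).\tag{14}$$

Here $E_2\subseteq F$, $Q\subseteq K\cap S$, $d_Q=t(Q,V\setminus S)>0$, and $f^Q$ is the forward flow of $Q$. Separation is polynomial if either $Q$ or $E_2$ is given [4].

**Theorem 5.1** *Given a strong subset $S$ and a nonnegative rational solution of (1)–(2), it is strongly NP-complete to decide whether (14) is violated for some $Q$ and $E_2$. This holds with one modularity, no existing capacity and a single destination.*

*Proof.* Membership in NP is clear. We reduce from the NP-complete problem of deciding whether a simple graph $\Gamma$ on $\nu$ nodes has a cut with at least $B$ edges [10]. We may assume $1\le B\le\nu^2$.

Let $S=V(\Gamma)\cup\{u,u'\}$ and $n=\nu+2$. Define symmetric weights $\omega_{il}$ on the pairs of $S$. A pair inside $V(\Gamma)$ has weight 1 if it is an edge, and 0 otherwise. For $v\in V(\Gamma)$, put $\omega_{uv}=\omega_{u'v}=-\nu$. Finally put $\omega_{uu'}=\nu^2-B+1$. Let $\omega(U)$ be the total weight of the pairs separated by $U\subseteq S$.

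If $U$ separates $u$ from $u'$, then

$$\omega(U)=|\delta_\Gamma(U\cap V(\Gamma))|-B+1.$$

If it does not, we may assume by complementing that $u,u'\notin U$, and then $\omega(U)\le\nu|U|-2\nu|U|\le0$. So $\Gamma$ has the required cut if and only if $\omega(U)>0$ for some $U$.

The network consists of a path through $S$, a destination $w$, and an edge $e_i=\{i,w\}$ for each $i\in S$. Thus $S$ is strong. Let $\tau=2+1/n$, and set $t_{iw}=x_{e_i}=\tau$ for all $i\in S$. For $l\ne i$, commodity $i$ sends

$$\phi_{il}=\frac1{n^2}-\frac{\omega_{il}}{n^4}\ \in\ \Big[0,\frac2{n^2}\Big]$$

over $e_l$. It sends the rest of its demand, $\phi_{ii}\ge\tau-2/n>1$, over $e_i$. Since $\phi$ is symmetric, each $e_l$ carries exactly $\tau$. Inside $S$ we route along the path, whose edges get $x_e=3n$. This point satisfies (1)–(2), and all numerators and denominators are bounded by a polynomial in $n$.

For $Q=S$ the demand $d_Q$ is an integer, and (14) follows from (1)–(2). For every other nonempty $Q$ we have $r:=r(d_Q,1)=|Q|/n$. Identify $E_2$ with a set $R\subseteq S$, and let $g=\tau(|Q|-|R|)$. Then (14) reads

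$$\sum_{i\in Q}\sum_{l\notin R}\phi_{il}\ \ge\ r(g+1-r).$$

The left side is at least $\max\{0,g\}$. There are four cases.

* If $|R|>|Q|$, the right side is negative.
* If $|R|<|Q|$, then $g-r(g+1-r)=(1-r)(g-r)\ge0$, so the inequality holds.
* If $|R|=|Q|$ and $R\ne Q$, the left side contains a term $\phi_{ii}>1$, while the right side is $r(1-r)$.
* If $R=Q$, the left side is $r(1-r)-\omega(Q)/n^4$, and the right side is $r(1-r)$.

So a violated inequality exists exactly when $\omega(Q)>0$ for some $Q$. ∎

The same reduction applies to the directed model of [3] and [4]. Direct every $e_i$ toward $w$, and keep both directions of the path. No arc then enters $S$, so the general flow-cut-set inequalities of those papers reduce to (14). This answers the question in [4, Section 4.1] in the form in which it is stated.

## 6 Extensions.

Theorem 3.1 concerns two modularities and the forward flow of one set of commodities. We do not have an explicit list of facets for three or more modularities, or for the polyhedron that also keeps the backward flows. Theorem 4.5 shows that both can be separated in polynomial time, which makes it reasonable to look for such lists.

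The algorithm of Theorem 4.5 uses the ellipsoid method, and the degree of its running time grows with $D$. A combinatorial separation algorithm for (4)–(6) with existing capacities, in the manner of [7], would be more useful in a cutting-plane code. We have not tested the new inequalities computationally.
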